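# Lifted Inference and Inferential Vacuousness in Monadic Relational Credal Networks: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relational credal networks were proposed to keep imprecise first-order reasoning affordable and informative. This paper classifies their set-valued combination functions, for networks over propositions and unary relations. The *view* of a node is the set of relations that it aggregates over the domain. If the views of the imprecise nodes are nested, then exact lower and upper probabilities can be computed in time polynomial in the domain size. For combination functions such as Max, Min and cumulative synergy, they also converge exponentially fast to computable limits. Any two incomparable views destroy both guarantees: a fixed network with two cumulative-synergy nodes requires exponential time, and it is undecidable whether inferences become vacuous in large domains. No complexity-theoretic assumption is used.

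## 1 INTRODUCTION

This paper determines when imprecise probabilities can be combined over a population without losing efficient inference or the ability to predict the resulting intervals.

Cozman, de Campos, Ide and Rocha [10] introduced relational credal networks as a remedy for two defects of probabilistic logic: inference is expensive, and it often returns uselessly wide intervals, a phenomenon they call *inferential vacuousness*. Their language attaches sets of probabilities to a relational Bayesian network. Even the combination functions may be set-valued, the main example being *cumulative synergy*, a weakening of NoisyOR. They addressed the first defect by grounding the network and showing that credal inference is NP$^{PP}$-complete, and the second through a small example. Neither argument covers a set-valued combination function that ranges over a growing domain. Its table is then exponentially large, and its entries can be chosen independently.

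Two questions therefore remain. Can inference run in time polynomial in the domain size, as it does for many precise relational models? Can we tell from a network how wide its intervals will be in large domains? For networks over propositions and unary relations, one graphical condition answers both. Sections 2 and 3 give background and definitions, and Section 4 states the dichotomy. Sections 5 and 6 prove its two sides. Section 7 works through an example, and Section 8 concludes.

## 2 CREDAL NETWORKS AND LIFTED INFERENCE

A separately specified Boolean *credal network* assigns a probability interval to every variable and every configuration of its parents. A *selection* $\sigma$ chooses one endpoint of each interval, and so defines a Bayesian network $P_\sigma$. The *strong extension* is the convex hull of these distributions [9]. An inference asks for the minimum $\underline P(Q|E)$ and the maximum $\overline P(Q|E)$ of $P_\sigma(Q|E)$ over selections with $P_\sigma(E)>0$. A relational credal network is interpreted by grounding it like a relational Bayesian network [14] and taking the strong extension [10].

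A cumulative-synergy node $X$ has parents $Y_1,\dots,Y_m$, link probabilities $p_1,\dots,p_m$, and a leak $p_0\le\min_{i\geq 1} p_i$. If $I$ indexes the true parents, then

$$P(X=1\mid Y_1,\dots,Y_m)\in\begin{cases}\{p_0\}& I=\emptyset,\\ \{p_i\}& I=\{i\},\\ [\max_{i\in I}p_i,\,1]& |I|\ge2.\end{cases}\tag{1}$$

As in [10], these sets are separately specified.

The complexity of credal networks given by tables has been studied in detail [17], and Antonucci has examined an imprecise NoisyOR gate [1]. Closest to our subject, Cozman and Mauá [11] analyze relational credal networks in which root nodes carry intervals and other nodes are logical definitions. A fixed network of that kind has polynomially many free probabilities, and set-valued combination functions do not arise.

For precise models, inference that is polynomial in the domain size is called *lifted*. It is available for first-order models with two logical variables [22], also under unary evidence [21]. With three variables it is impossible unless every $\#\mathrm P_1$ function is computable in polynomial time [4]. Jaeger [15] and Koponen and Weitkämper [16] prove convergence laws for precise relational networks. We seek the credal counterparts of these results.

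We use the known interpretation of selections as policies of decision nodes [2]. Our algorithm combines the common-information method of team theory [19] with counting of interchangeable individuals [3, 8, 18]. Our first lower bound adapts the use of tilings to prove that two-agent planning is NEXP-complete [5]. The difficulty here is that the network is fixed and the individuals are unordered, so there are no coordinates with which to address a computation. Our undecidability result is similar in spirit to the one for subgroup tests [7], but does not depend on it.

## 3 "VIEWS" OF IMPRECISE NODES

A *monadic network* is a finite directed acyclic graph whose nodes are propositions and unary relations. It is grounded on a domain $D$ of size $n\ge1$, and we write $\underline P_n$ and $\overline P_n$ for the resulting bounds. A node $r$ has two kinds of parents:

- Its *local parents* are propositions and, if $r$ is unary, unary relations read at the same individual as $r$.
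- Its *view* $V(r)$ is a set of unary relations read at all individuals. Every ground atom of these relations is a parent of every grounding of $r$.

The *histogram* of a set of relations counts the individuals that satisfy each truth assignment to them. The interval of a ground atom is a function of its local parents and of the histogram of its view. We assume that its endpoints are rational and computable in time polynomial in $n$. This covers NoisyOR, Max, Min, Mean and cumulative synergy. A node is *imprecise* if one of its intervals has positive length.

A network is *finitary* if, for some constant $\kappa\geq 1$, its intervals depend only on histograms whose entries have been truncated at $\kappa$. Such a network is described by finite tables. Quantifiers, Max, Min and cumulative synergy are finitary. A precise NoisyOR proposition becomes finitary once its inhibitors are added as a unary relation.

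We say that a network has *nested views* if the views of its imprecise nodes are totally ordered by inclusion. This places no restriction on precise nodes, on local parents, or on imprecise nodes with empty view.

## 4 INFERENCES

Nested views make inference tractable and its behavior in large domains predictable.

**Theorem 1** *Fix a monadic network with nested views. Let $Q$ and $E$ be conjunctions of ground literals.*

*(a) Given $n$, $Q$ and $E$, the values $\underline P_n(Q|E)$ and $\overline P_n(Q|E)$ can be computed exactly in time polynomial in $n$.*

*(b) Suppose the network is finitary, $Q$ and $E$ are fixed, and $\underline P_n(E)\ge\beta>0$ for all $n$. Then both values converge, and each is within $K2^{-n/K}/\beta$ of its limit, for a constant $K$ computable from the network, $Q$ and $E$.*

A family of views that is not nested contains two incomparable sets, and any such pair is harmful. Let NEXP$_1$ be the class of languages in NEXP over a one-letter alphabet. Call a problem with input $1^n$ *exponentially hard* if it is NEXP$_1$-complete under polynomial many-one reductions and, for some $\delta>0$, no deterministic algorithm solves it in time $O(2^{\delta n})$.

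**Theorem 2** *Let $V$ and $V'$ be incomparable finite sets of unary relation symbols.*

*(a) For every rational $p\in[0,1)$ there is a finitary monadic network, with a proposition $q$, for which deciding $\overline P_n(q)\ge1/2$ is exponentially hard. Its only imprecise nodes are two cumulative-synergy propositions, with views $V$ and $V'$ and all link probabilities equal to $p$.*

*(b) There is a finitary monadic network whose imprecise nodes have view $V$ or $V'$, with propositions $q$ and $e$, such that the interval for $P(q|e)$ is always either $[0,1]$ or contained in $[0,O(2^{-n})]$. Deciding whether it is $[0,1]$ is exponentially hard.*

**Theorem 3** *Let $V$ and $V'$ be incomparable, and consider finitary monadic networks whose imprecise nodes have view $V$ or $V'$.*

*(a) There is such a network with a proposition $q$ for which $\overline P_n(q)$ does not converge.*

*(b) No algorithm, given such a network, a proposition $q$ and a rational $c>0$, distinguishes between these cases: the interval for $P(q)$ is $[0,1]$ for all large $n$; it is contained in $[0,1-c]$ for all $n$.*

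Theorem 3 involves no evidence, and with nested views its two cases are distinguished by Theorem 1(b). If more views are allowed, a conjunction of independent copies replaces $1-c$ by any fixed $\varepsilon>0$. A vacuous inference then cannot be told from an almost precise one.

There are two further consequences. The first shows that the NP$^{PP}$ bound of [10], which concerns explicit tables, does not extend to Expression (1) unless NP$^{PP}$ = NEXP. It is proved in Section 6.2.

**Corollary 1** *Inference is NEXP-complete for propositional credal networks made of precise tables and two cumulative-synergy nodes.*

**Corollary 2** *Every monadic network can be given nested views by adding parents, so that Theorem 1 yields outer bounds on its inferences.*

*Proof.* List the imprecise nodes with nonempty view in topological order. Add to each the views of the earlier ones, leaving its intervals unchanged. The graph remains acyclic, and every old selection remains available. QED

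## 5 NESTED VIEWS

### 5.1 INFERENCE AS AN ALTERNATING EXPRESSION

Let $f=(1_Q-\lambda)1_E$ with $\lambda\in[0,1]$, and let $U_n(f)$ be the maximum expectation of $f$ over selections. As in the generalized Bayes rule [23], $U_n(f)>0$ exactly when $\overline P_n(Q|E)>\lambda$. Lower probabilities follow by using $\neg Q$ in place of $Q$.

The *color* of an individual lists the literals that $Q$ asserts about it and those that $E$ asserts about it. The number of possible colors is independent of $n$. The function $f$ depends only on the propositions and on which combinations of a color and a truth assignment occur.

Let $\emptyset=V_0\subset V_1\subset\dots\subset V_k$ include the views of all imprecise nodes, and let $V_{k+1}$ be the set of all unary relations. An imprecise node has *level* $j$ if its view is $V_j$. Write a world as $(g,o_1,\dots,o_{k+1})$, where $g$ assigns the propositions and $o_j$ assigns the ground atoms of $V_j\setminus V_{j-1}$.

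A *rule* for a node maps each configuration of its local parents to "lower" or "upper". Let $b_j$ choose a rule for each proposition of level $j$, and let $a_j$ choose one for each unary ground atom of level $j$. The components $a_j(v)$ and $o_j(v)$ at an individual $v$ range over finite sets $A_j$ and $O_j$ that are independent of $n$. Every list of functions

$$\sigma_j(o_1,\dots,o_j)=(b_j,a_j),\qquad j=0,\dots,k,$$

defines a selection, and every selection arises in this way.

Let $\pi(g,o\mid a,b)$ be the product of the local probabilities under the given rules. Then

$$U_n(f)=\max_{b_0,a_0}\sum_{o_1}\max_{b_1,a_1}\sum_{o_2}\cdots\max_{b_k,a_k}\sum_{o_{k+1}}\Big[\sum_g f(g,o)\,\pi(g,o\mid a,b)\Big].\tag{2}$$

To see this, maximize first over $\sigma_k$, whose values at different arguments affect disjoint groups of summands. Then maximize over $\sigma_{k-1}$, and so on.

### 5.2 EXACT LIFTED INFERENCE

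*Proof of Theorem 1(a).* At any position in Expression (2), the *record* of an individual consists of its color and its components of those $a_j$ and $o_j$ already fixed. The bracket is invariant under permutations of the records, and maxima and sums preserve this invariance. Hence the value of the remaining expression depends only on the $b_j$ already chosen and on the histogram of records. There are polynomially many such states.

Evaluate the states from right to left. The bracket is computed on one representative of each histogram. A maximization ranges over $b_j$ and over the polynomially many ways to split each count among the elements of $A_j$. A summation ranges over the ways to split each count among the elements of $O_j$, weighted by multinomial coefficients.

The function $\pi$ takes polynomially many values, each of polynomial length. They have a common denominator $\Delta$ of polynomial length, so exact arithmetic takes polynomial time. Every $P_\sigma(Q|E)$ is a ratio of integers at most $\Delta$. Bisection on $\lambda$ for $O(\log\Delta)$ steps, followed by continued-fraction rounding, therefore finds $\overline P_n(Q|E)$ exactly. QED

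The proof needs only that $\pi$ be permutation invariant and efficiently computable. Theorem 1(a) thus remains true if we add precise binary root relations and nodes defined by two-variable first-order formulas, provided that binary relations are parents only of nodes so defined. Summing out the binary atoms contributes to $\pi$ a two-variable weighted model count with unary evidence, which takes polynomial time [21, 22].

### 5.3 CONVERGENCE

Assume now that the network is finitary. Let $Z$ be the finite set of pairs consisting of an assignment to the propositions and a truncated histogram of colors and truth assignments.

For $z\in Z$, evaluate all local probabilities by reading propositions and histograms from $z$. This gives a distribution $w_z(\cdot\mid a(v))$ for the unary atoms of one individual. Let $c_z(b)\in[-1,1]$ be the product of $f$ and the local probabilities of the propositions, also read from $z$. The bracket in Expression (2) equals

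$$\sum_{z\in Z}c_z(b)\,1[o\text{ agrees with }z]\prod_{v\in D}w_z(o(v)\mid a(v)).\tag{3}$$

A node of level at least $j$ is a child of every relation in $V_j$. By acyclicity, it is neither a member of $V_j$ nor an ancestor of one. The marginal of $w_z$ on $V_j$ therefore depends only on $a_0(v),\dots,a_{j-1}(v)$. So $w_z$ is a product of conditional distributions $w_{z,j}(o_j(v)\mid\rho)$, where $\rho$ is the record of $v$ just before the sum over $o_j$. Conditionals on null events are chosen arbitrarily.

For each position define a function $W(m,b,y)$, where $m$ is a histogram of records of any total size, $b$ lists the $b_j$ already chosen, and $y\in[0,\infty)^Z$. Write $W^+$ for the function at the next position.

- At the bracket, $W=\sum_z y_z\,c_z(b)\,1[m\text{ agrees with }z]$.
- Before a maximization, $W$ is the maximum of $W^+$ over $b_j$ and over splittings of $m$.
- Before the sum over $o=o_j$, $W=\sum_o W^+(m^o,b,y\cdot L(o))$. Here $m^o$ is the refined histogram, $L_z(o)=\prod_v w_{z,j}(o(v)\mid\rho(v))$, and the product with $y$ is componentwise.

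By Expression (3), $U_n(f)$ is the initial $W$ evaluated at the histogram of colors and at $y=(1,\dots,1)$. Since $\sum_oL_z(o)=1$, backward induction shows that every $W$ is positively homogeneous in $y$ and satisfies

$$|W(m,b,y)-W(m,b,y')|\le\|y-y'\|_1.\tag{4}$$

Write $m\equiv_s m'$ if the two histograms agree after truncation at $s$.

**Lemma 1** *For each position there is a computable integer $K$, independent of $\lambda$, such that for all integers $t\ge1$,*

$$m\equiv_{Kt}m'\quad\Longrightarrow\quad|W(m,b,y)-W(m',b,y)|\le K2^{-t}\|y\|_1.$$

*Proof.* At the bracket take $K=\kappa$. Suppose $K$ works for $W^+$; we find a constant $K'$ for $W$.

For a maximization take $K'=|A_j|K$. It suffices to match each splitting of $m$ with a splitting of $m'$ that is equivalent under $\equiv_{Kt}$, and conversely. Equal counts are split identically. Otherwise both counts are at least $|A_j|Kt$, so the given splitting has a part of size at least $Kt$. Copy the other parts, truncated at $Kt$, and put the remainder in that part. The remainder is at least $Kt$.

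For a summation, let $\eta>0$ be a lower bound on all positive values of the $w_{z,j}$ and on all positive differences between these values. Let $R$ be the number of possible records. Choose $K'$ so that

$$2R|O_j|e^{-2\eta^2K'/9}\le\tfrac12,\qquad \tfrac23\eta K'\ge K,\qquad K'\ge2K+4.$$

Call a record *large* if its count is at least $K't$. The histograms $m$ and $m'$ have the same large records and equal counts elsewhere. Split $o=(o^s,o^l)$ into its parts on individuals with small and large records.

Partition $Z$ into classes, putting $z$ and $z'$ together when $w_{z,j}(\cdot\mid\rho)=w_{z',j}(\cdot\mid\rho)$ for every large $\rho$. Within a class $C$, the likelihood of $o^l$ has a common value $L_C(o^l)$. Call $o^l$ *$C$-typical* if, for each large record, all its frequencies are within $\eta/3$ of their probabilities under $C$, and no value of probability zero occurs.

No $o^l$ is typical for two classes. By Hoeffding's inequality, the $o^l$ that are not $C$-typical have total $L_C$-probability at most $2^{-t}$. If $o^l$ is $C$-typical, then $m^o\equiv_{Kt}m^*(C,o^s)$, where $m^*$ is defined as follows. It has the counts given by $o^s$ on extensions of small records. On an extension of a large record, it has count $Kt$ if the extension has positive probability under $C$, and zero otherwise.

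Let $y_C$ be $y$ with the entries outside $C$ set to zero. We change the sum defining $W$ in three steps.

1) Replace $y$ by $y_C$ when $o^l$ is $C$-typical, and by zero when it is typical for no class. By Expression (4), the total error is at most $2^{-t}\|y\|_1$.

2) Extract the factor $L_C(o^l)$ by homogeneity, and replace $m^o$ by $m^*(C,o^s)$. By induction, the error is at most $K2^{-t}\|y\|_1$.

3) Replace the sum of $L_C(o^l)$ over $C$-typical $o^l$ by one. The error is at most $2^{-t}\|y\|_1$.

The result is

$$\sum_C\sum_{o^s}W^+\big(m^*(C,o^s),\,b,\,y_C\cdot L(o^s)\big),$$

which is the same for $m$ and $m'$. The two original values therefore differ by at most $(2K+4)2^{-t}\|y\|_1$. QED

*Proof of Theorem 1(b).* Suppose $Q$ and $E$ name $n_0$ individuals. All other individuals have the same color. For $n,n'\ge n_0+Kt$, Lemma 1 gives $|U_n(f)-U_{n'}(f)|\le K|Z|2^{-t}$, uniformly in $\lambda$. As a function of $\lambda$, $U_n(f)$ decreases at rate at least $\beta$ and vanishes at $\overline P_n(Q|E)$. Hence the upper probabilities at $n$ and $n'$ differ by at most $K|Z|2^{-t}/\beta$. Enlarging $K$ gives the stated bound. QED

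## 6 INCOMPARABLE VIEWS

Choose $U\in V\setminus V'$ and $U'\in V'\setminus V$, and make all other relations in $V\cup V'$ identically false. We identify a unary relation with the set on which it holds. The *distance* between two sets is the size of their symmetric difference $\triangle$.

Each imprecise node below is a cumulative-synergy node with equal links $p$ and two additional parents that are always true. Its interval is thus $[p,1]$ in every configuration that can occur.

### 6.1 COMPUTATIONS AS GRIDS OF SETS

Let $M$ be a nondeterministic one-tape machine whose computations all halt. The usual encoding of computation tables gives a finite set of tiles with horizontal and vertical compatibility relations. Rows describe successive configurations and the transitions taken. A *start* tile in the lower left corner forces an initial configuration along the bottom row, in which *input* tiles mark the ones. Accepting configurations repeat, and rejecting states have no tiles.

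Some tiles are marked *right* or *top*. The head cannot move off the right border, and occurs in a top tile only in an accepting state. Vertically compatible tiles agree on the mark *right*, and horizontally compatible tiles agree on *top*. Start tiles are input tiles, and input tiles are not right tiles.

A *grid* is a set of points, each carrying a tile and a subset of $D$, with these properties:

- Some point, the *origin*, carries a start tile and $\emptyset$.
- Each point $\alpha$ has a neighbor $\alpha^{\to}$ unless its tile is right, and a neighbor $\alpha^{\uparrow}$ unless its tile is top. Neighbors carry compatible tiles.
- If the tile of $\alpha$ is neither right nor top, then $\alpha^{\to\uparrow}=\alpha^{\uparrow\to}$.
- (*Input rule.*) If $\alpha$ carries an input tile, then the set of $\alpha^{\to}$ is that of $\alpha$ plus one element, and $\alpha^{\to}$ carries an input tile exactly when its set is not $D$.

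A grid is *spread* if its points also carry *phases* in $\mathbb Z_{10}^2$, as follows. The origin has phase $(0,0)$. The steps $\to$ and $\uparrow$ add $(1,0)$ and $(0,1)$ to the phase and move the set by distance one. Distinct points with equal phases are at distance at least five.

**Lemma 2** *If a grid exists, then $M$ accepts $1^n$. Conversely, suppose $n=10\ell\ge60$ and $M$ accepts $1^n$ within $2^\ell$ steps. Then there is a spread grid, and there is a grid whose points carry distinct sets.*

*Proof.* From the origin take $i$ steps $\to$ and then $j$ steps $\uparrow$, and place the tile reached at $(i,j)$. Since steps commute and border marks propagate, this correctly tiles a rectangle, possibly infinite. By the input rule, the set at $(i,0)$ has $i$ elements for $i\le n$, and the input is $1^n$. A top row contains an accepting state. If there is no top row, an accepting state still occurs, because $M$ halts.

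Conversely, an accepting computation tiles $\{0,\dots,2^\ell\}^2$. To obtain distinct sets, put a maximal chain of subsets of $D$ at $(0,0),\dots,(n,0)$ and extend it injectively.

For a spread grid we use an interleaved circuit code, in the spirit of [20]. Define a path $\gamma_0,\gamma_1,\dots$ through the subsets of $\{1,\dots,\ell\}$. Start at $\emptyset$, add $1,\dots,\ell$ in order, remove $1$, and then follow a Gray code on $\{2,\dots,\ell-1\}$. This path makes $\ell+2^{\ell-2}$ unit steps and never repeats a set. Split $D$ into ten blocks of size $\ell$, let $\gamma^b$ be a copy of the path in block $b$, and put

$$R_i=\bigcup_{b=0}^{9}\gamma^b_{\lfloor(i+b)/10\rfloor},\qquad C_j=\bigcup_{b=0}^{4}\gamma^b_{\lfloor(j+b)/5\rfloor}.$$

Give position $(i,j)$ the set $R_i\triangle C_j$ and the phase $(i,j)$ modulo 10. Each step changes one element, and $R_0,\dots,R_n$ is a maximal chain. Take distinct positions $(i,j)$ and $(i',j')$ with equal phases. If $i\ne i'$, their sets differ in each of blocks $5,\dots,9$. Otherwise they differ in each of blocks $0,\dots,4$. QED

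We now fix $M$. Enumerate the nondeterministic machines $M_0,M_1,\dots$ so that each occurs infinitely often. On input $1^n$ with $n=10\cdot2^d(2m+1)$, let $M$ simulate $M_d$ on $1^m$ for $2^{d(m+1)}$ steps and accept if it accepts. Other inputs are rejected. The simulation takes at most $2^{c(d+1)(m+1)}$ steps for an absolute constant $c$. For large $d$, this is at most $2^{n/10}$ for all $m$.

By Lemma 2, every one-letter language in NTIME$(2^{O(m)})$ reduces to the existence of either special kind of grid, with $n=O(m)$. Padding gives NEXP$_1$-hardness. Diagonalization gives a one-letter language decidable in time $2^{O(m)}$ but not in time $O(2^m)$, so neither problem is decidable in time $O(2^{\delta n})$ for small $\delta>0$.

Both problems in Theorem 2 are in NEXP$_1$, since one can guess a selection and sum over worlds. It remains to express the existence of grids by inferences.

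### 6.2 TWO CUMULATIVE-SYNERGY PROPOSITIONS

*Proof of Theorem 2(a).* A *label* is a pair of a tile and a phase. A *site* is a subset of $D$ together with a label. Call $\alpha'$ a *$\to$-candidate* of a site $\alpha$ if the tile of $\alpha$ is not right, their sets are at distance one, and the phase increases by $(1,0)$. Define $\uparrow$-candidates similarly.

For a Boolean function $x$ on sites, let $\Phi(x)$ be the sum of the following terms:

1) $(\sum_\alpha x(\alpha)-1)^2$, where $\alpha$ ranges over sites with set $\emptyset$, a start tile and phase $(0,0)$.

2) $x(\alpha)x(\alpha')$, for all distinct sites with equal phases and distance at most four.

3) $(s-1)(s-x(\alpha))$, for each $\alpha$ whose tile is not right, where $s$ is the sum of $x$ over its $\to$-candidates; and likewise for $\uparrow$.

4) $x(\alpha)x(\alpha')$, whenever $\alpha'$ is a candidate of $\alpha$ and the step violates compatibility or the input rule.

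All terms are nonnegative; the third is either $s(s-1)$ or $(s-1)^2$. The indicator of a spread grid makes them all vanish, because no site has two candidates in the same direction in that grid. Conversely, if $\Phi(x)=0$, then the sites with $x=1$ form a spread grid. The third terms supply unique neighbors. The sites $\alpha^{\to\uparrow}$ and $\alpha^{\uparrow\to}$ have equal phases and distance at most four, so they coincide by the second terms.

Expand $\Phi$, writing linear monomials as squares:

$$\Phi(x)=\sum_{S,\alpha',\alpha''}\big[c_0+c_1\,x(\alpha')x(\alpha'')\big].$$

Here $S$ is the set of $\alpha$ in the third terms, and is taken equal to the set of $\alpha'$ in the others. The constant term is assigned to three empty sets and one fixed pair of labels. The coefficients $c_0$ and $c_1$ depend only on the two labels and on the histogram of the three sets, truncated at five. So they are bounded in absolute value by some $C$ independent of $n$.

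The network draws $S$, $\alpha'$ and $\alpha''$ independently and uniformly, using three fair unary relations and some propositions for the labels. It also tosses a fair coin. There are two imprecise propositions:

- $X'$ receives $\alpha''$. Its set is copied to $U'$ and its label to local parents.
- $X$ receives $\alpha'$ on heads and $\alpha''$ on tails, through $U$ and local parents. The coin is not a parent of $X$.

A selection amounts to two arbitrary Boolean functions $h$ and $h'$ on sites, giving $X$ and $X'$ the probabilities $p+(1-p)h$ and $p+(1-p)h'$. Given the preceding draws, the variables

$$\xi=\frac{X-p}{1-p},\qquad \xi'=\frac{X'-p}{1-p}$$

are independent, with means $h$ and $h'$ at the sites received.

Define $\Lambda=c_0+c_1\xi\xi'$ on heads and $\Lambda=C(\xi+\xi'-2\xi\xi')$ on tails. Choose a constant $C'\ge|\Lambda|$, and let $q$ be true with probability $1/2-\Lambda/(2C')$. This is a precise finitary node. With $\mathbb E$ denoting expectation,

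$$\begin{aligned}2\,\mathbb E[\Lambda]&=\mathbb E\big[c_0+c_1h(\alpha')h'(\alpha'')\big]+C\,P\big(h(\alpha'')\ne h'(\alpha'')\big)\\&\ge\mathbb E\big[c_0+c_1h'(\alpha')h'(\alpha'')\big].\end{aligned}$$

The inequality holds because $|c_1|\le C$ and $\alpha'$ has the same distribution as $\alpha''$. It is an equality when $h=h'$. The last expectation is a positive multiple of $\Phi(h')$. Therefore $\overline P_n(q)\ge1/2$ exactly when a spread grid exists. QED

The same proof works with any rational interval of positive length in place of $[p,1]$, however narrow.

*Proof of Corollary 1.* Membership again follows by guessing a selection. For hardness, take a language in NEXP and a word $w$. Let $M$ overwrite its input with $w$ and run a clocked machine for the language, and choose $n$ polynomial in $|w|$ so that Lemma 2 applies. There are polynomially many labels, encoded by $O(\log|w|)$ propositions. Ground the network above, and pass the truncated histogram to $q$ through a chain of bounded counters. All precise tables then have polynomial size. QED

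### 6.3 TESTS ON SETS

A *set test* is a fixed sequence of instructions that starts from a uniformly random $S\subseteq D$. Each instruction either forms a Boolean combination of available sets or makes a query $F(\tau,T)$. In a query, $\tau$ is a tag fixed by the instruction, $T$ is an available set, and the answer is a subset of $D$. The test accepts or rejects according to a truncated histogram of its sets; in particular, it can check equalities. Let $\mathrm{val}_n$ be its maximum acceptance probability over all oracles $F$.

The next lemma is the two-prover simulation of Fortnow, Rompel and Sipser [12], carried out in a credal network.

**Lemma 3** *From a set test with $k\geq 1$ queries one can construct a finitary monadic network, whose imprecise nodes have view $V$ or $V'$, and a proposition $q$ with*

$$\underline P_n(q)=0,\qquad \mathrm{val}_n\le\overline P_n(q)\le1-(1-\mathrm{val}_n)/k.$$

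*Proof.* Take $p=0$, and let $U$ be a fair root representing $S$. Imprecise unary relations $Y_1,\dots,Y_k$ with view $V$ supply the answers. Deterministic relations compute the other sets of the test. Draw a uniform index $J\in\{1,\dots,k\}$, and copy the argument of query $J$ to $U'$. An imprecise unary relation $Y'$ has view $V'$ and receives the tag of that query through local parents. Let $q$ say that the test accepts and $Y'=Y_J$.

A selection makes each $Y_i$ an arbitrary function of $S$, and makes $Y'$ an arbitrary oracle $F$ applied to the tag and to $U'$. Answering every query according to an optimal $F$ gives $\mathrm{val}_n$.

Now take any selection, and any $S$ on which the test with its oracle $F$ rejects. If all $Y_i$ are the answers of $F$, then $q$ is false. Otherwise, $q$ is false whenever $J$ is the first index of disagreement. This gives the upper bound. Finally, $Y_i=\emptyset$ and $Y'=D$ make $q$ impossible. QED

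*Proof of Theorem 2(b).* Let the oracle describe a grid whose points are subsets of $D$. There is one tag for each tile. A set is a point if one of these tags gives a nonempty answer on it, and the first such tag is its tile. Two more tags give the neighbors. A fixed number of queries checks the origin and, if $S$ is a point, all grid conditions at $S$.

Thus $\mathrm{val}_n=1$ if a grid with distinct sets exists, and $\mathrm{val}_n\le1-2^{-n}$ otherwise. Apply Lemma 3, and let $e$ say that either $q$ is false or two new fair unary relations are both empty. For every selection,

$$P(q|e)=\frac{4^{-n}P(q)}{4^{-n}P(q)+1-P(q)}.$$

If the grid exists, this takes both values $0$ and $1$. Otherwise it is at most $k2^{-n}$. QED

### 6.4 VACUOUSNESS IS UNDECIDABLE

We use two published results.

**Word problem for finite semigroups** [13]. Given pairs $(u_0,v_0),\dots,(u_r,v_r)$ of nonempty words, it is undecidable whether their letters can be interpreted in some finite semigroup so that $u_i=v_i$ for all $i\ge1$ and $u_0\ne v_0$. Call such an interpretation a *solution*.

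**Linearity testing** [6]. Let $f$ be a map between finite vector spaces over $\mathbb F_2$. If $f(x)+f(y)\ne f(x+y)$ for at most a fraction $\theta<1/6$ of the pairs, then $f$ differs from some linear map on at most a fraction $2\theta$ of the points.

*Proof of Theorem 3.* Take an instance of the word problem, and let $H\ge2$ be the total length of its words. We regard the subsets of a set $B$ as the vector space $\mathbb F_2^B$, and build a set test.

Queries at $\emptyset$ supply fixed sets $B$, $B'\subseteq D\setminus B$ and $x_0\subseteq B$. Further tags supply maps

$$\varphi:\mathbb F_2^{B'}\to\mathbb F_2^{B},\qquad\psi:\mathbb F_2^{B}\to\mathbb F_2^{B'},\qquad f_a:\mathbb F_2^B\to\mathbb F_2^B\ \text{ for each letter }a.$$

The stated inclusions and ranges are enforced by intersecting the answers with the appropriate sets. Put $x=S\cap B$, $x'=S\cap B'$ and $y=\varphi(x')$. Let $\tilde f_a(z)=f_a(z+y)+f_a(y)$, and extend $\tilde f$ to words by composition. The test checks:

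1) $\psi(\varphi(x'))=x'$ and $\varphi(\psi(x))=x$.

2) $f_a(x)+f_a(y)=f_a(x+y)$ for every letter $a$.

3) $\tilde f_{u_i}(x)=\tilde f_{v_i}(x)$ for all $i\ge1$, and $\tilde f_{u_0}(x_0)\ne\tilde f_{v_0}(x_0)$.

Suppose there is a solution, and let $G$ be its semigroup with an identity adjoined. For $n\ge2|G|$, identify $B$ and $B'$ with disjoint copies of $G$, and let $\varphi$ and $\psi$ be inverse bijections. Let $f_a$ be the linear map that acts on basis vectors by left multiplication, and let $x_0$ be the basis vector of the identity. Every check passes, so $\mathrm{val}_n=1$.

Conversely, suppose that for some $n$ an oracle is rejected with probability $\varepsilon\le1/(20H)$. By the first check, $\varphi$ and $\psi$ are each injective on a set of density at least $1-\varepsilon>1/2$. The two spaces have sizes that are powers of two, so $|B|=|B'|$. Thus $\varphi$ agrees with a bijection outside a set of density at most $\varepsilon$. Since $x$ and $x'$ are independent, $(x,y)$ is within total variation distance $\varepsilon$ of a uniform pair.

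From now on take $(x,y)$ uniform. The second and third checks then fail with total probability at most $2\varepsilon$. By linearity testing, each $f_a$ differs from a linear map $L_a$ on at most a fraction $4\varepsilon$ of the points. For every fixed $z$, both $y$ and $z+y$ are uniform, so $\tilde f_a(z)=L_az$ except with probability at most $8\varepsilon$.

Fix $x$. Evaluating the third check with the maps $L_a$ involves $H$ arguments, none of which depends on $y$. By a union bound, the actual evaluation agrees with this one except with probability at most $8\varepsilon H$. Hence a fraction at least $1-2\varepsilon-8\varepsilon H>1/2$ of the vectors $x$ satisfy

$$L_{u_i}x=L_{v_i}x\ \ (i\ge1),\qquad L_{u_0}x_0\ne L_{v_0}x_0.$$

Distinct linear maps agree on at most half of the vectors. So $L_{u_i}=L_{v_i}$ for $i\ge1$, while $L_{u_0}\ne L_{v_0}$. The finite semigroup generated by the $L_a$ gives a solution.

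Apply Lemma 3. If there is a solution, the interval for $P(q)$ is $[0,1]$ for all large $n$. If there is none, it is contained in $[0,1-1/(20Hk)]$ for all $n$. This proves (b).

For (a), keep only the first check and take $B'=D\setminus B$. For even $n$ we have $\mathrm{val}_n=1$. For odd $n$, one space is at least twice as large as the other, so $\mathrm{val}_n\le1/2$. By Lemma 3, $\overline P_n(q)$ does not converge. QED

The networks of Lemma 3 can also be built with *qualitative influences*, another kind of assessment admitted in [10]. Give each imprecise node the negations of its parents as further parents, and assert only that all influences are positive. The parent configurations that occur form an antichain, so every choice of probabilities on them extends to a monotone table. Nonconvergence and undecidability thus also arise from purely qualitative imprecision.

## 7 EXAMPLE: THE *HOLMES* NETWORK IN A LARGE CITY

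Take the credal *Holmes* network of [10], with $n$ residents who all live in LA. An earthquake has probability in $[0.01,0.1]$, and each burglary has probability in $[0.001,0.01]$. Each alarm follows cumulative synergy, with links $0.9$ for burglary and $0.2$ for earthquake, and a leak in $[0,0.1]$. All views are empty.

Add a proposition `report`, saying that the press reports a crime wave. Let it combine all atoms `alarm(v)` by cumulative synergy, with links $1/2$ and no leak. The views are nested, so Theorem 1 applies.

Here the limit can be found by hand. At least two alarms sound with probability tending to one, so the likelihood of `report` lies asymptotically in $[1/2,1]$, with or without an earthquake. Each alarm has probability at most $0.108$ without an earthquake and at least $0.2$ with one. A selection can therefore detect the earthquake from the frequency of alarms, and choose either endpoint in each case. Consequently,

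$$\big[\underline P_n,\overline P_n\big](\texttt{earthquake}\mid\texttt{report})\longrightarrow\Big[\frac{0.005}{0.005+0.99},\ \frac{0.1}{0.1+0.45}\Big]=\Big[\frac1{199},\frac2{11}\Big].$$

The inference stays informative as the city grows.

Now add a proposition saying that insurers raise their premiums, and let it combine all atoms `burglary(v)` by cumulative synergy. The views $\{\texttt{alarm}\}$ and $\{\texttt{burglary}\}$ are incomparable. This particular network may still be easy, but it belongs to a class for which no general guarantee is possible. Adding `alarm` to the new node's view gives outer bounds in polynomial time, by Corollary 2.

## 8 CONCLUSION

The results of this paper form the two sides of one classification.

First, nested views permit exact lifted inference, although the ground network may have exponentially many free probabilities. For finitary networks they also give a convergence law with an effective exponential rate, so the width of an interval in large domains can be computed in advance to any precision.

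Second, every pair of incomparable views admits a fixed network that requires exponential time, and makes eventual vacuousness undecidable. These bounds are unconditional. Since they need only unary relations, they apply to the full language of relational credal networks.

The classification concerns families of views rather than individual networks, and the degree of the polynomial in Theorem 1 can be large. Theorems 2(b) and 3 use intervals that reach both zero and one. We do not know whether undecidability persists for monadic networks whose probabilities are all bounded away from these values.

### References

[1] A. Antonucci. The imprecise noisy-OR gate. *Int. Conf. on Information Fusion*, 2011.

[2] A. Antonucci and M. Zaffalon. Decision-theoretic specification of credal networks: a unified language for uncertain modeling with sets of Bayesian networks. *Int. J. Approximate Reasoning*, 49, 2008.

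[3] J. Arabneydi and A. Mahajan. Team optimal control of coupled subsystems with mean-field sharing. *IEEE Conf. on Decision and Control*, 2014.

[4] P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.

[5] D. S. Bernstein, R. Givan, N. Immerman and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27, 2002.

[6] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Computer and System Sciences*, 47, 1993.

[7] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick. The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110, 2024.

[8] T. Braun, S. Fischer, F. Lau and R. Möller. Lifting DecPOMDPs for nanoscale systems: a work in progress. arXiv:2110.09152, 2021.

[9] F. G. Cozman. Credal networks. *Artificial Intelligence*, 120, 2000.

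[10] F. G. Cozman, C. P. de Campos, J. S. Ide and J. C. F. da Rocha. Propositional and relational Bayesian networks associated with imprecise and qualitative probabilistic assessments. *UAI*, 2004. arXiv:1207.4121.

[11] F. G. Cozman and D. D. Mauá. On the complexity of propositional and relational credal networks. *ISIPTA*, 2015.

[12] L. Fortnow, J. Rompel and M. Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134, 1994.

[13] Y. Gurevich. The word problem for certain classes of semigroups. *Algebra i Logika*, 5, 1966.

[14] M. Jaeger. Relational Bayesian networks. *UAI*, 1997.

[15] M. Jaeger. Convergence results for relational Bayesian networks. *LICS*, 1998.

[16] V. Koponen and F. Weitkämper. Asymptotic elimination of partially continuous aggregation functions in directed graphical models. arXiv:2106.10122, 2021.

[17] D. D. Mauá and F. G. Cozman. Thirty years of credal networks: specification, algorithms and complexity. *Int. J. Approximate Reasoning*, 126, 2020.

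[18] B. Milch, L. S. Zettlemoyer, K. Kersting, M. Haimes and L. P. Kaelbling. Lifted probabilistic inference with counting formulas. *AAAI*, 2008.

[19] A. Nayyar, A. Mahajan and D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Trans. Automatic Control*, 58, 2013.

[20] R. C. Singleton. Generalized snake-in-the-box codes. *IEEE Trans. Electronic Computers*, 15, 1966.

[21] G. Van den Broeck and J. Davis. Conditioning in first-order knowledge compilation and lifted probabilistic inference. *AAAI*, 2012.

[22] G. Van den Broeck, W. Meert and A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.

[23] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
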